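# What an additional PCA semimetric is worth in nonparametric regression with dependent functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar-on-function regression with strongly mixing Wiener regressors, when the estimator sees each curve only through its distances to the target curve in $q$ PCA semimetrics. The functional local constant estimator corresponds to $q=1$, and the local linear estimator with a PCA locating function to $q=2$. For every fixed $q$ and every Hölder order $b>1$, we find the pointwise minimax risk together with its exact constant. It has order $(\ln n\,\ln\ln n)^{-1}$ for $q=1$, and each further semimetric multiplies it by a factor of order $(\ln\ln\ln n)^2/\ln\ln n$. Smoothness and dependence affect only the constant. In contrast, one PCA semimetric together with its standardized version attains the unrestricted optimal rate $(\ln n)^{-b}$.

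**Keywords:** Functional data; Local linear estimator; PCA semimetric; Exact minimax risk; Mixing; Wiener process.

**MSC2020:** 62G08, 62G20, 62R10, 62C20.

## 1 Introduction

The kernel methods of Ferraty and Vieu (2006) reduce each explanatory curve to one number, its distance to the target curve in some semimetric. The local linear estimator of Barrientos-Marin et al. (2010) adds a second number, the value of a locating function. Matsuoka and Torrent (2026) obtain convergence rates for this estimator under strong mixing. In their experiment with Wiener curves, both numbers are PCA semimetrics, each with its own number of components. Their local constant estimator thus uses one semimetric and their local linear estimator uses two. This raises a question: how much can a second semimetric, or a third, reduce the risk?

Logarithmic or subpolynomial lower bounds are known for estimators that see the whole curves (Mas, 2012; Chagny and Roche, 2014; Meister, 2016). Jirak et al. (2025) exploit higher smoothness by fitting local polynomials in a growing number of scores. Combinations of semimetrics have been proposed as a methodology (Fuchs et al., 2015), but we know of no minimax theory for them.

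The closest results concern finite dimension. With a smooth design density, one distance is enough to reach the optimal rate at every smoothness order (Okuno and Shimodaira, 2020; Cao et al., 2022). Cattaneo et al. (2025) study the minimax problem restricted to distance-based estimators. They show that, uniformly along irregular boundaries in the plane, such estimators cannot essentially improve on the Lipschitz rate.

The aim of this paper is to answer the question above exactly for Wiener regressors, at almost every target curve. No fixed number of PCA semimetrics improves the power of $\ln n$, however smooth the regression function is. Nevertheless, every additional semimetric strictly improves the rate.

Sec. 2 introduces the model and the estimators. Sec. 3 lists the assumptions and states the results. Sec. 4 applies them to the local constant and local linear estimators, and Sec. 5 concludes. Appendices A and B contain the auxiliary results and the main proofs. Appendix C discusses previous studies.

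## 2 Model and estimation

Let $\mathscr F=L^2[0,1]$, and consider pairs $(Y_i,\chi_i)\in\mathbb R\times\mathscr F$ with
$$Y_i=m(\chi_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid\chi_i)=0,\qquad i=1,\dots,n. \tag{1}$$
We estimate $m(x)$ at a fixed $x\in\mathscr F$.

Let $X$ be a standard Wiener process. Its covariance operator has eigenfunctions $v_k(t)=\sqrt2\sin(f_kt)$ and eigenvalues $\lambda_k=1/y_k$, where $f_k=(k-\frac12)\pi$ and $y_k=f_k^2$. Write $u_k=\langle u,v_k\rangle$, so that the $X_k$ are independent $N(0,\lambda_k)$ variables. The PCA semimetrics are
$$d_r(u,x)^2=\sum_{k\le r}(u_k-x_k)^2,\qquad r\in\mathbb N\cup\{\infty\}.$$

A *$q$-semimetric estimator* is any measurable function of
$$\big(Y_i,\ d_{r_1}(\chi_i,x),\dots,d_{r_q}(\chi_i,x)\big)_{i\le n}. \tag{2}$$
The levels $r_1\le\dots\le r_q$ are nonrandom. Both the levels and the function may depend on $n$, on $x$ and on the constants of the model.

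Our estimators are linear combinations of Gaussian kernel averages. Put $\xi_k=x_k/\sqrt{\lambda_k}$. For a bounded nonnegative sequence $\mathbf w=(w_k)$, define
$$\Lambda(\mathbf w)=\frac12\sum_k\Big[\ln(1+w_k\lambda_k)+\xi_k^2\frac{w_k\lambda_k}{1+w_k\lambda_k}\Big],$$
$$W_{\mathbf w}(u)=\exp\Big\{\Lambda(\mathbf w)-\frac12\sum_kw_k(u_k-x_k)^2\Big\},\qquad \hat m_{\mathbf w}=\frac1n\sum_{i=1}^nW_{\mathbf w}(\chi_i)Y_i .$$
If $w_k$ is constant on each band $r_{j-1}<k\le r_j$ (with $r_0=0$) and vanishes beyond $r_q$, then $\hat m_{\mathbf w}$ is a function of (2).

## 3 Asymptotics

### 3.1 Preliminaries

**Definition 1 (Strong mixing).** The coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $s$, all $A\in\sigma((Y_i,\chi_i):i\le s)$ and all $B\in\sigma((Y_i,\chi_i):i\ge s+k)$.

We write $\ln_2n=\ln\ln n$ and $\ln_3n=\ln\ln\ln n$. The symbol $\sim$ means that the ratio tends to one, and $\asymp$ that it stays between two positive constants. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. Fréchet derivatives $D^\nu m$ carry the operator norm.

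### 3.2 PCA semimetrics

**Assumptions.** Fix $b>1$, $L,M>0$ and $a\in(1,\infty]$. Let $p=\lceil b\rceil-1$.

**A1.** Model (1) holds, each $\chi_i$ is a standard Wiener process, and $\mathrm{Var}(Y_i\mid\chi_i)\le1$.

**A2.** The function $m$ is $p$ times differentiable, with $|m(x)|\le M$, $\|Dm\|\le L$ and $\|D^\nu m\|\le M$ for $2\le\nu\le p$. Moreover, $\|D^pm(u)-D^pm(u')\|\le M\|u-u'\|^{b-p}$ for all $u,u'$.

**A3.** $\alpha(k)\le k^{-a}$ for all $k\ge1$. For $a=\infty$, this is taken to mean independence.

**A4.** $\sum_{k\le K}\xi_k^2=K+O(K^{2/3})$ as $K\to\infty$.

By the law of the iterated logarithm, **A4** holds for Wiener-almost every $x$. Stationarity is not required, and there is no condition on joint small ball probabilities.

Let $\mathcal P$ be the set of laws satisfying **A1**–**A3**, and put
$$\mathcal R_n(q)=\inf_{\hat m}\sup_{\mathcal P}E\big(\hat m-m(x)\big)^2 .$$
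The infimum runs over all $q$-semimetric estimators, including the choice of levels.

**Theorem 1.** *Suppose that **A4** holds. For every fixed $q\ge1$,*
$$\mathcal R_n(q)\sim\mathcal V_n(q):=\frac{3\pi L^2\,(1+1/a)}{16(b-1)\,\ln n\,\ln_2n}\;[(q-1)!]^2\left(\frac{(\ln_3n)^2}{4(b-1)\ln_2n}\right)^{q-1}.$$

The mechanism is as follows. The sample comes no closer to $x$ than a distance of order $(\ln n)^{-1/2}$, and its nearest curves match $x$ only in a number of scores of order $\ln n$. Extrapolation in the distance extends this range, but it amplifies the Taylor remainder. Smoothness $b$ allows an amplification of about $(\ln n)^{(b-1)/2}$, and the range gained grows only like the logarithm of that number. Each new semimetric allows the extrapolation to be restarted on a new band of frequencies.

Two consequences are immediate.

**Corollary 1.** *Under **A4**,*
$$\frac{\mathcal R_n(q+1)}{\mathcal R_n(q)}\sim\frac{q^2(\ln_3n)^2}{4(b-1)\ln_2n}.$$

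**Corollary 2.** *Under **A4**, the minimax risk for mixing rate $a$ is asymptotically $1+1/a$ times that for independent data.*

### 3.3 A standardized semimetric

The obstruction in Theorem 1 comes from the PCA family, and not merely from reducing each curve to a few numbers. To see this, consider the Mahalanobis semimetric of Galeano et al. (2015),
$$\tilde d_r(u,x)^2=\sum_{k\le r}(u_k-x_k)^2/\lambda_k .$$

**Theorem 2.** *Suppose that **A4** holds. For some $r\asymp(\ln n)^b$, there is a function $\hat m$ of $(Y_i,d_r(\chi_i,x),\tilde d_r(\chi_i,x))_{i\le n}$ such that*
$$\sup_{\mathcal P}E\big(\hat m-m(x)\big)^2\le C(\ln n)^{-b}.$$
*No estimator based on the whole curves has a better rate.*

## 4 Application to the local linear estimator

The functional local linear estimator (FLL) is the intercept in the least squares regression of $Y_i$ on $\beta(\chi_i,x)$ with weights $K(d(\chi_i,x)/h)$. The local constant estimator (FLC) omits $\beta$. Take $d=d_r$ and $\beta=d_{r'}$, with nonrandom $r=r_n$ and $r'=r'_n$. Theorem 1 gives
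$$\sup_{\mathcal P}E(\hat m_{\rm FLC}-m(x))^2\ge(1+o(1))\frac{3\pi L^2(1+1/a)}{16(b-1)\ln n\,\ln_2n},$$
$$\sup_{\mathcal P}E(\hat m_{\rm FLL}-m(x))^2\ge(1+o(1))\frac{3\pi L^2(1+1/a)(\ln_3n)^2}{64(b-1)^2\ln n\,(\ln_2n)^2}.$$
These bounds hold for every kernel and every bandwidth computed from (2). They also hold if the linear fit is replaced by a polynomial of any degree in the same distances.

For $b=2$, one would hope that a local linear fit improves the rate $(\ln n)^{-1}$ to $(\ln n)^{-2}$. With a PCA locating function this is impossible. By Theorem 2, the pair $(d_r,\tilde d_r)$ does carry enough information for that improvement.

## 5 Conclusion

We have determined the exact minimax risk attainable with any fixed number of PCA semimetrics, for strongly mixing Wiener regressors. Standardizing one semimetric gains more than adding any fixed number of ordinary ones.

The results have some limits. The estimators use the known law of the regressor, and the lower bound does not cover estimated eigenfunctions or data-driven levels. The supremum includes the noise law, and our least favourable responses are essentially binary. Finally, the iterated logarithms make Theorem 1 a structural statement and not a finite-sample approximation.

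## Appendix A: Auxiliary results

Throughout, **A4** holds and $n$ is large. For a fixed $\kappa>0$, put
$$\gamma=\frac1{1+1/a},\quad N=\ln_2n,\quad \ell=\ln_3n,\quad T=\frac83\kappa\gamma\ln n,\quad G=\frac{\kappa(b-1)}2N .$$
Then $e^G\asymp T^{\kappa(b-1)/2}$ and $N^C=T^{o(1)}$. We take $\kappa<1$ for upper bounds and $\kappa>1$ for lower bounds. The imaginary unit is written $\mathrm i$.

### Lemmas

**Lemma 1.**

(i) *$W_{\mathbf w}$ is a probability density with respect to Wiener measure. Under the resulting law, whose expectation we denote by $E_{\mathbf w}$, the variables $X_k-x_k$ are independent normal, with means $-x_k/(1+w_k\lambda_k)$ and variances $\lambda_k/(1+w_k\lambda_k)$.*

(ii) *As $\omega\to\infty$, with $\mathbf 1=(1,1,\dots)$,*
$$\sum_{f_k>\omega}x_k^2=\frac1{\pi\omega}+O(\omega^{-4/3}),\qquad\sum_k\frac{x_k^2+\lambda_k}{1+\omega^2\lambda_k}\le\frac C\omega,\qquad\Lambda(\omega^2\mathbf 1)\sim\frac{3\omega}4 .$$

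**Proof.** For (i), complete the square in each coordinate.

For (ii), summation by parts and **A4** allow us to replace $\xi_k^2$ by $1$. The error is $O(\omega^{-4/3})$ in the first sum and of lower order in the other two. The $f_k$ have spacing $\pi$, so the claims follow by comparison with integrals. In particular,
$$\frac{\Lambda(\omega^2\mathbf 1)}\omega\to\frac1{2\pi}\int_0^\infty\Big[\ln(1+u^{-2})+\frac1{1+u^2}\Big]du=\frac34. \qquad\blacksquare$$

**Lemma 2.** *Let $\kappa<1$. Let $\tilde m$ be a linear combination of averages $\hat m_{\mathbf w}$, whose coefficients have absolute sum at most $n^{o(1)}$. Suppose that, uniformly over the $\mathbf w$ used,*
$$\sum_{k:\,w_k>T^2}(1+\xi_k^2)(w_k\lambda_k)^2=o(T), \tag{3}$$
*and that $\sup_{\mathcal P}|E\tilde m-m(x)|\le\beta_n\le1$. Then the projection $\hat m$ of $\tilde m$ on $[-M,M]$ satisfies*
$$\sup_{\mathcal P}E(\hat m-m(x))^2\le\beta_n^2+Cn^{-c}.$$

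**Proof.** Write $W=W_{\mathbf w}(\chi_i)$ and $Y=Y_i$. For $\epsilon\in(0,1)$,
$$\ln EW^{1+\epsilon}=(1+\epsilon)\Lambda(\mathbf w)-\Lambda((1+\epsilon)\mathbf w).$$
By concavity, the $k$th summand on the right is nonnegative and nondecreasing in $w_k$. It is also at most $C(1+\xi_k^2)(w_k\lambda_k)^2$. Hence (3) and Lemma 1 give
$$\ln EW^{1+\epsilon}\le\tfrac34T\big(1+\epsilon-\sqrt{1+\epsilon}\big)+o(T)\le\tfrac38\epsilon(1+\epsilon)T+o(T).$$
For small $\epsilon$, this is at most $\epsilon\gamma_1\ln n$ with $\gamma_1<\gamma$.

Choose $\gamma_1<\gamma_2<\gamma_3<\gamma$ and put $U_i=WY\,1\{W\le n^{\gamma_2},\ |Y|\le n^{\gamma_3-\gamma_2}\}$. By **A1**, **A2** and Lemma 1(i), $EWY^2\le C$. Also $EW1\{W>n^{\gamma_2}\}\le n^{-\epsilon(\gamma_2-\gamma_1)}$. The Cauchy–Schwarz and Markov inequalities then give $E|WY-U_i|\le Cn^{-c}$.

With $H=n^{\gamma_3}$ we have $|U_i|\le H$ and $EU_i^2\le CH$. The inequality $|\mathrm{Cov}(U_i,U_{i+k})|\le4H^2\alpha(k)$ (see Rio, 2017) yields
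$$\mathrm{Var}\Big(\frac1n\sum_iU_i\Big)\le\frac Cn\Big(H+\sum_{k\ge1}\min\{H,H^2\alpha(k)\}\Big)\le\frac{CH^{1+1/a}}n\le Cn^{-c}.$$
Thus $Z=\tilde m-E\tilde m$ satisfies $E|Z|\le Cn^{-c}$. The result follows from $|\hat m-m(x)|\le\beta_n+\min(2M,|Z|)$. $\blacksquare$

For positive *nodes* $\rho_1,\dots,\rho_J$, put
$$A=\sum_l\rho_l,\quad\bar\rho=\max_l\rho_l,\quad B(\zeta)=\prod_l\frac{1+\mathrm i\rho_l\zeta}{1-\mathrm i\rho_l\zeta},\quad\Pi=\max_l\prod_{l'\ne l}\frac{\rho_l+\rho_{l'}}{|\rho_l-\rho_{l'}|}.$$
Let $\mathcal Q$ be the set of functions $R(\zeta)=P(\zeta^2)/\prod_l(1+\rho_l^2\zeta^2)$, where $P$ is a real polynomial with $\deg P<J$ and $P(0)=1$.

**Lemma 3.**

(i) *For $R\in\mathcal Q$ and $\eta>0$,*
$$\int_0^\infty R^2\ge\frac\pi{4A},\qquad\int_\eta^\infty R^2\ge\frac{\pi\eta}2e^{-4A\eta}.$$

(ii) *Let the nodes be distinct and $\eta\ge0$. There is $R_\eta(\zeta)=\sum_lc_l/(1+\rho_l^2\zeta^2)$ in $\mathcal Q$ such that $\sum_l|c_l|\le(1+\bar\rho^2\eta^2)^J\Pi$ and $|R_\eta B|\le1$ on the upper half-plane. Moreover,*
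$$R_0(\zeta)=\frac{\sin(2\sum_l\arctan\rho_l\zeta)}{2A\zeta},\qquad\zeta|R_\eta(\zeta)|\le\frac{\eta(1+2A\eta)}{\sinh(2\sum_l\operatorname{arsinh}\rho_l\eta)}\quad(\zeta\ge\eta>0). \tag{4}$$

**Proof.** The function $R_0=(B-1/B)/(4\mathrm iA\zeta)$ belongs to $\mathcal Q$. For $R\in\mathcal Q$, the product $RB$ is analytic on the closed upper half-plane and is $O(\zeta^{-2})$ at infinity. Hence
$$\int_{\mathbb R}RR_0=\frac1{2A}\,\mathrm{Im}\ \mathrm{p.v.}\!\int_{\mathbb R}\frac{RB}\zeta\,d\zeta=\frac\pi{2A}.$$
This also holds for $R=R_0$, so the Cauchy–Schwarz inequality gives the first bound in (i).

Let a prime denote objects built from the nodes $\rho_l'=\rho_l(1+\rho_l^2\eta^2)^{-1/2}$, and put $v=(\zeta^2-\eta^2)^{1/2}$. Then
$$1+\rho_l^2\zeta^2=(1+\rho_l^2\eta^2)(1+\rho_l'^2v^2),\qquad\operatorname{artanh}\rho_l'\eta=\operatorname{arsinh}\rho_l\eta .$$
The rational function $F(v)=B'(v)R(\zeta)\,v/(v+\mathrm i\eta)$ has no pole in the closed upper half-plane and vanishes at infinity. Also $|F(\mathrm i\eta)|=\frac12B'(\mathrm i\eta)\ge\frac12e^{-2A\eta}$. Cauchy's formula and the Cauchy–Schwarz inequality give $\int_{\mathbb R}|F|^2\ge4\pi\eta|F(\mathrm i\eta)|^2$. Since $d\zeta\ge v^2(v^2+\eta^2)^{-1}dv$, we have $\int_\eta^\infty R^2\ge\frac12\int_{\mathbb R}|F|^2$. This proves (i).

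The partial fraction coefficients of $R_0$ are $(\rho_l/A)\prod_{l'\ne l}(\rho_l+\rho_{l'})/(\rho_l-\rho_{l'})$, so their absolute sum is at most $\Pi$. For $\eta>0$, define $R_\eta(\zeta)=R_0'(v)/R_0'(\mathrm i\eta)$. The function
$$R_0'(\mathrm is)=\frac{\sinh(2\sum_l\operatorname{artanh}\rho_l's)}{2A's}$$
increases from $1$ on $[0,\eta]$, because its numerator is convex and vanishes at zero. For real $v$ we have $|R_0'(v)|\le\min\{1,(2A'|v|)^{-1}\}$.

These facts give $|R_\eta|\le1$ on $\mathbb R$, and hence $|R_\eta B|\le1$ by the maximum principle. Together with $\zeta\le v+\eta$, they also give (4). Finally, $\rho_l'^{-2}=\rho_l^{-2}+\eta^2$ implies $\Pi'\le(1+\bar\rho^2\eta^2)^{J-1}\Pi$, which yields the bound on $\sum_l|c_l|$. $\blacksquare$

We now choose $q$ families of nodes. Put $\Delta=\pi^2/(2G)$ and $\delta_j=N^{-(j-1)/2}$. For $1\le l\le J_j$, define recursively
$$\rho_{1,l}=\frac T{\cosh l\Delta},\qquad J_1=\lceil\ell/\Delta\rceil,$$
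$$\rho_{j,l}=\omega_{j-1}\sqrt{1+\delta_jl/J_j},\qquad J_j=\Big\lceil\frac{2G}{(j-1)\ell}\Big\rceil\qquad(2\le j\le q).$$
Here $A_j,\bar\rho_j,B_j,\Pi_j$ refer to the $j$th family, and
$$\omega_0=0,\qquad\omega_j=\frac{4\kappa A_j}{(q-j)\ell}\quad(1\le j<q),\qquad\omega_q=\infty .$$

**Lemma 4.**

(i) *We have $L^2/(4A_q)\sim\kappa^{-2q}\mathcal V_n(q)$ and $A_q=TN^{q+o(1)}$. For $1\le j<q$, $\omega_j\asymp TN^j\ell^{1-2j}$. All nodes lie in $[TN^{-C},TN^C]$.*

(ii) $\ln\Pi_j\le(1+o(1))G$.

(iii) *The bound $\ln|B_j(\mathrm i/\rho)|\le-(1+o(1))G$ holds uniformly over the following complex $\rho$. For $j=1$, $\rho/T$ lies within $o(1)$ of a fixed compact subset of $(0,1)$. For $j\ge2$, $|\rho/\omega_{j-1}-1|\le C\ell^q\delta_j$.*

**Proof.** A Riemann sum gives $A_1\sim\pi T/(2\Delta)=TG/\pi$. Also
$$A_{j+1}\sim J_{j+1}\omega_j\sim\frac{8\kappa G}{j(q-j)\ell^2}A_j .$$
Multiplying these relations gives (i).

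Let $h(v)=\ln\coth|v/2|$, so that $\int_{\mathbb R}h=\pi^2/2$. For $u,v>0$,
$$\ln\frac{\cosh u+\cosh v}{|\cosh u-\cosh v|}=h(v-u)+h(v+u).$$
Hence $\ln\Pi_1\le\sum_{l\in\mathbb Z\setminus\{0\}}h(l\Delta)\le\pi^2/(2\Delta)=G$.

For (iii) with $j=1$, compactness allows us to assume that $\rho/T\to1/\cosh u$. Every factor of $|B_1(\mathrm i/\rho)|=\prod_l|\rho-\rho_{1,l}|/|\rho+\rho_{1,l}|$ is at most one, and $J_1\Delta\to\infty$. Fatou's lemma gives
$$\liminf\big(-\Delta\ln|B_1(\mathrm i/\rho)|\big)\ge\int_0^\infty[h(v-u)+h(v+u)]\,dv=\pi^2/2 .$$

For $j\ge2$, the factors of $\Pi_j$ are at most $8J_j/(\delta_j|l-l'|)$, so $\Pi_j\le(C/\delta_j)^{J_j}$. The factors of $|B_j(\mathrm i/\rho)|$ are at most $C\ell^q\delta_j$. Both claims follow from $J_j\ln(1/\delta_j)\sim G$. $\blacksquare$

### Propositions

Let $I_j=\{k:\omega_{j-1}<f_k\le\omega_j\}$. Let $\mathbf w^0$ equal $T^2$ on $I_1$ and $0$ elsewhere. Let $\mathbf w^j(z)$ be obtained from $\mathbf w^0$ by replacing its values on $I_j$ with $z$.

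Apply Lemma 3(ii) to the $j$th family with $\eta=1/\omega_j$. Call the resulting function $S_j$ and its coefficients $c_{j,l}$. With $z_{j,l}=\rho_{j,l}^2-\omega_{j-1}^2>0$, define the extrapolation rule
$$\mathcal E_jF=F(0)+\sum_lc_{j,l}\frac{\rho_{j,l}^2}{z_{j,l}}\big(F(z_{j,l})-F(0)\big).$$
For $j=1$, the coefficient of $F(0)$ is $1-\sum_lc_{1,l}=0$. Our $q$-semimetric estimator is
$$\tilde m=\sum_{j=1}^q\mathcal E_j\big[z\mapsto\hat m_{\mathbf w^j(z)}\big]-(q-1)\,\hat m_{\mathbf w^0}. \tag{5}$$

**Proposition 1.** *If $\kappa<1$, then (5) satisfies the hypotheses of Lemma 2 with $\beta_n^2=(1+o(1))L^2/(4A_q)$.*

**Proof.** On $I_1$, all $w_k$ used are at most $T^2$. For $j\ge2$, the contribution of $I_j$ to (3) is at most $C\delta_j^2\omega_{j-1}\le CT/\ell$. Thus (3) holds. Since $\bar\rho_j/\omega_j\le C\ell^2/N$ and $J_j\le CN\ell$, Lemmas 3 and 4 bound the absolute sum of the coefficients by
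$$N^Ce^{(1+o(1))G}=T^{\kappa(b-1)/2+o(1)}. \tag{6}$$
We have $E\hat m_{\mathbf w}=E_{\mathbf w}m(X)$. Expand $m$ at $x$ to order $p$. The constant term is reproduced exactly, and we treat the others in turn.

*The remainder.* Every $\mathbf w$ with a nonzero coefficient satisfies
$$|1+w_k\lambda_k|\ge N^{-C}(1+T^2\lambda_k)\quad\text{for all }k. \tag{7}$$
By Lemma 1 and the equivalence of Gaussian moments, $E_{\mathbf w}\|X-x\|^b\le N^CT^{-b/2}$. In view of (6), the remainder contributes $O(T^{-1/2-c})$.

*The terms of order $2\le\nu\le p$.* Let $F(z)=E_{\mathbf w^j(z)}D^\nu m(x)[X-x,\dots,X-x]$. Represent $X_k-x_k$ as
$$-x_k(1+w_k\lambda_k)^{-1}+\lambda_k^{1/2}(1+w_k\lambda_k)^{-1/2}Z_k,$$
with independent standard normal $Z_k$. This extends $F$ analytically to $z\notin(-\infty,-\omega_{j-1}^2]$. It also shows that $|F(z)|\le N^CT^{-\nu/2}$ wherever (7) holds.

Let $\mathcal C$ be the image under $z=\rho^2-\omega_{j-1}^2$ of the boundary of
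$$\big\{\rho:\ |\arg\rho|\le\tfrac\pi2-\tfrac1{J_j},\ \ \min_l\rho_{j,l}/J_j\le|\rho|\le J_j\bar\rho_j\big\}.$$
It encloses every $z_{j,l}$, and it encloses $0$ if $j\ge2$. Since $S_j(\mathrm i/\rho)=1+\sum_lc_{j,l}\rho_{j,l}^2/(z-z_{j,l})$, the residue theorem gives
$$\mathcal E_jF=\frac1{2\pi\mathrm i}\oint_{\mathcal C}F(z)\,S_j(\mathrm i/\rho)\,\frac{dz}z .$$
On $\mathcal C$ we have $|\rho+\rho_{j,l}|/|\rho-\rho_{j,l}|\le1+C/J_j$, so $|S_j|\le1/|B_j|\le C$. Also $\oint_{\mathcal C}|dz/z|\le N^C$. Finally, (7) holds on $\mathcal C$, because for $k\in I_j$
$$|1+z\lambda_k|=\lambda_k|\rho^2+y_k-\omega_{j-1}^2|\ge cJ_j^{-1}\lambda_k\big(|\rho|^2+y_k-\omega_{j-1}^2\big).$$
These terms, including those from $\mathbf w^0$, therefore contribute $O(N^C/T)$.

*The linear term.* For $k\in I_j$, put $\zeta_k=(y_k-\omega_{j-1}^2)^{-1/2}\ge1/f_k$. Direct substitution gives $\mathcal E_j[z\mapsto(1+z\lambda_k)^{-1}]=S_j(\zeta_k)$. The square of the linear contribution is thus at most
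$$L^2\sum_{j=1}^q\sum_{k\in I_j}x_k^2S_j(\zeta_k)^2 .$$
For $j<q$, use (4), $x_k^2/\zeta_k^2\le\xi_k^2$ and $4A_j/\omega_j=(q-j)\ell/\kappa$. The inner sum is at most
$$C\ell^2\omega_j^{-1}e^{-(1+o(1))4A_j/\omega_j}=T^{-1}N^{-j-(q-j)/\kappa+o(1)}=o(1/A_q).$$
For $j=q$, fix $K>0$. By (4), the indices with $f_k<A_q/K$ contribute at most $C/(KA_q)$. Since $\bar\rho_q+\omega_{q-1}=o(A_q)$, the other indices satisfy, uniformly,
$$S_q(\zeta_k)=\frac{\sin(2A_q/f_k)}{2A_q/f_k}+o(1).$$
Using Lemma 1(ii) and then letting $K\to\infty$, we obtain
$$A_q\sum_{k\in I_q}x_k^2S_q(\zeta_k)^2\to\frac1\pi\int_0^\infty\Big(\frac{\sin2v}{2v}\Big)^2dv=\frac14 .$$
All other contributions to the bias are $o(A_q^{-1/2})$. $\blacksquare$

The next result constructs a smooth function that the $q$ distances cannot detect.

**Proposition 2.** *Let $\kappa>1$. There is $\gamma'>\gamma$ such that the following holds, uniformly in $r_1\le\dots\le r_q$. There are a function $m$ satisfying **A2**, a $\sigma$-field $\mathcal G$ on $\mathscr F$ for which all $d_{r_j}(\cdot,x)$ are measurable, and a set $\Omega_0\in\mathcal G$, such that:*

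(a) $P(X\in\Omega_0)\le n^{-\gamma'}$;

(b) *$E(m(X)\mid\mathcal G)=0$ outside $\Omega_0$;*

(c) $E|m(X)|1\{|m(X)|>1\}\le e^{-cT^2}$;

(d) $m(x)^2\ge(1-o(1))L^2/(4A_q)$.

**Proof.** *Step 1: a band that no semimetric splits.* Let $j$ be the first index below $q$ with $f_{r_j}\ge\omega_j$, where $f_\infty=\infty$. If there is none, let $j=q$.

Suppose first that $j=q$ and $f_{r_q}\le A_q$. Let $\theta$ be the normalized projection of $x$ on the coordinates with $f_k>A_q$. Take $m=L\langle\theta,\cdot\rangle$ and $\Omega_0=\emptyset$, and let $\mathcal G$ be generated by the other coordinates. Then (a)–(c) are clear, and $m(x)^2\sim L^2/(\pi A_q)$ gives (d).

In all other cases, put $\omega=\omega_{j-1}$ if $j\ge2$, and $\omega=\epsilon T$ if $j=1$. The constant $\epsilon$, with $\epsilon^2<1-1/\kappa$, is chosen in Step 3. Then $f_{r_j}/\omega\to\infty$. Define
$$I=\{k\le r_j:f_k>\omega\},\qquad V(u)=\frac\omega2\sum_{k\in I}(u_k-x_k)^2 .$$
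Let $I'=I$ if $j<q$, and $I'=\{k:f_k>\omega\}$ if $j=q$. Let $\mathcal G$ be generated by $V$ and the coordinates outside $I'$. Each set $\{k\le r_i\}$ either contains $I$ or is disjoint from it, and none meets $I'\setminus I$. Hence all $q$ distances are $\mathcal G$-measurable.

From now on we use the $j$th family of nodes, drop its subscript, and put $z_l=\rho_l^2-\omega^2$.

*Step 2: the direction.* In $\ell^2(I')$, project $x$ on the orthogonal complement of the $J$ vectors $(x_k1\{k\in I\}/(y_k+z_l))_k$. Let $\theta$ be the normalized projection. Then
$$\sum_{k\in I}\frac{\theta_kx_k}{y_k+z_l}=0\qquad(l\le J), \tag{8}$$
$$\langle\theta,x\rangle^2=\min_H\sum_{k\in I}x_k^2H(y_k)^2+\sum_{k\in I'\setminus I}x_k^2 .$$
Here $H(y)=P(y)/\prod_l(y+z_l)$, and $P$ ranges over the real monic polynomials of degree $J$.

Move each zero of $P$ to its nearest point in $[\omega^2,y_{r_j}]$. This does not increase $|H(y_k)|$ for $k\in I$, and it makes $0\le H(y)\le1$ for $y>y_{r_j}$. Hence, for some $H$,
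$$\langle\theta,x\rangle^2\ge\sum_{\omega<f_k\le\omega_j}x_k^2H(y_k)^2 . \tag{9}$$

We compare this sum with an integral in $s=y^{-1/2}\in[1/\omega_j,1/\omega]$. As a function of $s$, $H^2$ has at most $CJ$ intervals of monotonicity. By Lemma 1(ii) and integration by parts, the sum differs from $\pi^{-1}\int H^2ds$ by at most $CJ\omega^{-4/3}\sup H^2$.

The denominator $\prod_l(1+z_ls^2)$ has logarithmic derivative at most $N^C\omega$ in modulus, because $|z_l|\le C\omega^2$ and $1+z_ls^2\ge N^{-C}$. It therefore varies by a bounded factor on intervals of length $N^{-C}/\omega$. On any interval $\mathcal J$, a polynomial $Q$ of degree $d$ satisfies $\sup_{\mathcal J}Q^2\le(d+1)^2|\mathcal J|^{-1}\int_{\mathcal J}Q^2$, as its Legendre expansion shows. Thus $\sup H^2\le N^C\omega\int H^2ds$, and the sum in (9) equals $(1+o(1))\pi^{-1}\int H^2ds$.

Now substitute $\zeta=(y-\omega^2)^{-1/2}$, for which
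$$ds=(1+\omega^2\zeta^2)^{-3/2}d\zeta\ge(1+\omega^2\zeta^2)^{-2}d\zeta .$$
The function $H/(1+\omega^2\zeta^2)$ belongs to the class $\mathcal Q$ with nodes $\omega,\rho_1,\dots,\rho_J$, whose sum is $(1+o(1))A_j$. If $j=q$, the first bound of Lemma 3(i) gives
$$\langle\theta,x\rangle^2\ge(1-o(1))/(4A_q). \tag{10}$$
If $j<q$, the second bound, with $\eta\sim1/\omega_j$, gives $\langle\theta,x\rangle^2\ge T^{-1}N^{-j-(q-j)/\kappa+o(1)}$. Since $\kappa>1$, (10) holds again.

*Step 3: the range of $V$.* Write $V=V(X)$ and $e_k=\omega^2\lambda_k$, so that $e_k<1$ on $I$. For $\mathrm{Re}\,t>-1$, Gaussian integration gives
$$Ee^{-\omega tV}=e^{-\omega\psi(t)},\qquad E\big[\langle\theta,X\rangle e^{-\omega tV}\big]=\mu(t)e^{-\omega\psi(t)}, \tag{11}$$
$$\psi(t)=\frac1{2\omega}\sum_{k\in I}\Big[\ln(1+te_k)+\xi_k^2\frac{te_k}{1+te_k}\Big],\qquad\mu(t)=\sum_{k\in I}\theta_kx_k\frac{te_k}{1+te_k}.$$
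Let $\mathrm{Re}\,t$ range over a fixed compact subset of $(-1,\infty)$. By Lemma 1, $\mu$, $\psi'$ and each of their derivatives are bounded. At least $c\omega$ indices in $I$ have $e_k\ge1/4$. Therefore, for real $t$ and $\tau$,
$$\psi'(t)\ge c,\qquad-\psi''(t)\ge c,\qquad\big|e^{-\omega[\psi(t+\mathrm i\tau)-\psi(t)]}\big|\le(1+c\tau^2)^{-c\omega}. \tag{12}$$
In the last bound, the terms containing $\xi_k^2$ contribute a factor of modulus at most one.

Define an interval $\mathcal T=[t_-,t_+]$ as follows. If $j\ge2$, let $t_\pm=\pm\ell^q\delta_j$. If $j=1$, let $t_+=1/(\kappa\epsilon^2)$ and $t_-=-1+\epsilon'$, with a small constant $\epsilon'>0$. Put $\Omega_0=\{V\notin\psi'(\mathcal T)\}$. Chernoff's inequality bounds its probability by $e^{-\mathcal I(t_-)}+e^{-\mathcal I(t_+)}$, where
$$\mathcal I(t)=\omega[\psi(t)-t\psi'(t)]=\frac12\sum_{k\in I}\Big[\ln(1+te_k)-\frac{te_k}{1+te_k}+\xi_k^2\Big(\frac{te_k}{1+te_k}\Big)^2\Big].$$
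Every summand is nonnegative.

If $j\ge2$, then (12) gives $\mathcal I(t_\pm)\ge c\omega t_\pm^2\ge cT\ell^3$.

If $j=1$, then $t_+\omega^2=T^2/\kappa$. As in Lemma 1,
$$\liminf\frac{\mathcal I(t_+)}{T/\sqrt\kappa}\ge\frac1{2\pi}\int_{\epsilon\sqrt\kappa}^\infty\Big[\ln(1+u^{-2})-\frac1{1+u^2}+\frac1{(1+u^2)^2}\Big]du .$$
The right side tends to $3/8$ as $\epsilon\to0$, and $3T/(8\sqrt\kappa)=\sqrt\kappa\,\gamma\ln n$. We can therefore fix $\epsilon$ so that $\liminf\mathcal I(t_+)/\ln n>\gamma$. The indices with $\omega<f_k\le(1+\epsilon')\omega$ give $\mathcal I(t_-)\ge c\omega/\epsilon'$, with an absolute constant $c$. This exceeds $2\ln n$ for small $\epsilon'$. Hence (a) holds.

*Step 4: the conditional mean.* Put $\sigma=N^{-q}$. We first show that
$$|\mu(t)|\le T^{-b/2-c}\quad\text{for all complex $t$ within $2\sigma$ of }\mathcal T. \tag{13}$$
Let $\Gamma(y)=\frac12(B+1/B)(\zeta)$, with $\zeta=(y-\omega^2)^{-1/2}$. This is a rational function of $y$. Its only poles are simple ones at the points $-z_l$, and $|\Gamma|\le1$ on $(\omega^2,\infty)$.

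Let $z=\omega^2t$. If $z$ is one of the $z_l$, then $\mu(t)=0$ by (8). Otherwise, $(\Gamma(y)-\Gamma(-z))/(y+z)$ is a linear combination of the functions $1/(y+z_l)$, and (8) gives
$$\Gamma(-z)\mu(t)=\sum_{k\in I}\theta_kx_k\Gamma(y_k)\frac z{y_k+z}=O(\omega^{-1/2}).$$
The point $y=-z$ corresponds to $\zeta=\mathrm i/\rho$, with $\rho=\omega\sqrt{1+t}$. Lemma 4(iii) applies and gives $|\Gamma(-z)|\ge T^{\kappa(b-1)/2-o(1)}$. Since $\kappa>1$, (13) follows.

Let $g(v)=E(\langle\theta,X\rangle\mid V=v)$. By independence of the coordinates, $E(\langle\theta,X\rangle\mid\mathcal G)=g(V)$. Fourier inversion of (11) along the vertical line through a real point $t$ gives
$$g(\psi'(t))=\frac{\sqrt\omega\int_{\mathbb R}\mu(t+\mathrm i\tau)\,\varphi(t,\tau)\,d\tau}{\sqrt\omega\int_{\mathbb R}\varphi(t,\tau)\,d\tau},\qquad\varphi(t,\tau)=e^{-\omega[\psi(t+\mathrm i\tau)-\psi(t)-\mathrm i\tau\psi'(t)]}.$$
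Each $t$-derivative of the exponent is $O(\omega\tau^2)$. Hence, by (12),
$$|\partial_t^\nu\varphi|\le C(1+\omega\tau^2)^\nu(1+c\tau^2)^{-c\omega}.$$

Take $t$ within $\sigma$ of $\mathcal T$. After rescaling $\tau$ by $\sqrt\omega$, dominated convergence shows that the denominator equals $(2\pi/|\psi''(t)|)^{1/2}+o(1)$ uniformly. Its derivatives are bounded.

In the numerator and its derivatives, the range $|\tau|>\sigma/2$ contributes less than any negative power of $T$. On $|\tau|\le\sigma/2$, Cauchy's estimate and (13) bound the derivatives of $\mu$ by $N^CT^{-b/2-c}$. The same bound therefore holds for $g\circ\psi'$ and its derivatives up to order $p+1$.

*Step 5: the function.* Multiply $g\circ\psi'$ by a smooth cutoff that equals one on $\mathcal T$, is supported within $\sigma$ of $\mathcal T$, and has $\nu$th derivative $O(\sigma^{-\nu})$. By (12), the inverse of $\psi'$ has bounded derivatives. We thus obtain a smooth function $\tilde g$, supported in an interval $[c,C]$, such that
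$$\tilde g=g\ \text{ on }\psi'(\mathcal T),\qquad|\tilde g^{(\nu)}|\le N^CT^{-b/2-c}\quad(\nu\le p+1).$$
Since $\|DV\|\le(2\omega V)^{1/2}$ and $\|D^2V\|\le\omega$, the chain rule gives
$$\|D^\nu(\tilde g\circ V)\|\le N^CT^{(\nu-b)/2-c}\qquad(\nu\le p+1).$$
This tends to zero for $\nu\le p$. Interpolating between $\nu=p$ and $\nu=p+1$ shows that the $(b-p)$-Hölder constant of $D^p(\tilde g\circ V)$ also tends to zero. Hence
$$m(u)=L_n\big[\langle\theta,u\rangle-\tilde g(V(u))\big]$$
satisfies **A2** for a suitable sequence $L_n\to L$.

Property (b) holds by construction. Property (c) holds because $\sup|\tilde g|\to0$ and $\langle\theta,X\rangle$ is centred normal with variance at most $\omega^{-2}\le CT^{-2}$. Finally, $\tilde g(V(x))=\tilde g(0)=0$, so (10) gives (d). $\blacksquare$

## Appendix B: Main proofs

**Proof of Theorem 1.** For $\kappa<1$, Proposition 1 and Lemmas 2 and 4(i) give $\limsup\mathcal R_n(q)/\mathcal V_n(q)\le\kappa^{-2q}$. Letting $\kappa\uparrow1$ proves the upper bound.

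Now let $\kappa>1$, fix the levels, and take $m,\mathcal G,\Omega_0$ from Proposition 2. Put $\phi=P(X\in\Omega_0)$. Divide the sample into consecutive blocks of length $n_0=\lfloor n^{\gamma'/a}\rfloor$, and give the blocks independent Bernoulli($\phi$) labels. Given the labels, draw the curves independently: from Wiener measure conditioned on $\Omega_0$ in blocks labelled $1$, and conditioned on $\Omega_0^c$ in the others. Each $\chi_i$ is then a Wiener process.

Define laws $P_+$ and $P_-$ by drawing the responses independently given the curves. If $|m(\chi_i)|\le1$, let $Y_i\in\{-1,1\}$ have mean $\pm m(\chi_i)$. Otherwise let $Y_i=\pm m(\chi_i)$. Both laws satisfy **A1** and **A2**.

For $k\ge n_0$ we have $\alpha(k)=0$. For $k<n_0$, the past and the future are conditionally independent given the label of the one block they may share. Hence $\alpha(k)\le\phi\le n^{-\gamma'}\le k^{-a}$, and **A3** holds.

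The probability that some label equals $1$ is at most $\phi\lceil n/n_0\rceil$. This tends to zero because $\gamma'(1+1/a)>1$. Given that all labels are $0$, the observations are i.i.d. Consider then the joint law of one response and its $q$ distances. By (b) and (c), under either sign, it is within $Ce^{-cT^2}$ in total variation of the law in which the response is an independent fair sign.

Since $ne^{-cT^2}\to0$, the laws of (2) under $P_+$ and $P_-$ are at total variation distance $o(1)$. From $(\hat m-m(x))^2+(\hat m+m(x))^2\ge2m(x)^2$, we obtain
$$\max_\pm E_\pm\big(\hat m\mp m(x)\big)^2\ge(1-o(1))\,m(x)^2\ge(1-o(1))\,\kappa^{-2q}\mathcal V_n(q).$$
This is uniform in the estimator and the levels. Let $\kappa\downarrow1$. $\blacksquare$

**Proof of Theorem 2.** Take $\kappa=1/2$ and $r=\lceil T^b\rceil$. For $s\in[1/2,1]$, let
$$w_k(s)=\frac{T^2}{4s}+\Big(\frac1s-1\Big)\frac1{\lambda_k}\quad(k\le r),\qquad w_k(s)=0\quad(k>r).$$
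Then $W_{\mathbf w(s)}$ is a function of $d_r$ and $\tilde d_r$. Let $\tilde m$ be the value at $0$ of the polynomial that interpolates $s\mapsto\hat m_{\mathbf w(s)}$ at the points $s_l=1-l/(2pr)$, $0\le l\le p$. Its coefficients are $O(r^p)$. At these points, $w_k>T^2$ implies $w_k\lambda_k\le2/r$, so (3) holds.

By Lemma 1(i),
$$E_{\mathbf w(s)}m(X)=E\,m(x+U+\sqrt s\,Z-s\bar x).$$
Here $U=\sum_{k>r}X_kv_k$, the vector $Z$ is centred Gaussian and independent of $U$, and $\bar x$ is deterministic. None of them depends on $s$. Moreover, $E\|Z\|^2+\|\bar x\|^2\le C/T$ and $E\|U\|^2\le C/r$.

Expand $m$ at $x+U$ to order $p$. Odd moments of $Z$ vanish, so the expected Taylor polynomial is a polynomial in $s$ of degree at most $p$. It is extrapolated exactly to $Em(x+U)=m(x)+O(r^{-1/2})$.

The Taylor remainder $Q$ satisfies $\|D^\nu Q(u)\|\le M\|u\|^{b-\nu}$ for $\nu\le p$. Hence $s\mapsto EQ(\sqrt sZ-s\bar x)$ and its first $p$ derivatives are $O(T^{-b/2})$ on $[1/2,1]$. Its divided differences obey the same bound, and by Newton's formula so does its extrapolated value. The bias is therefore $O(T^{-b/2})$, and Lemma 2 gives the upper bound.

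The lower bound is the usual small ball argument (compare Mas, 2012). With $\omega=8\ln n$, Markov's inequality and Lemma 1 give
$$P(\|X-x\|^2\le1/\omega)\le e^{\omega/2-\Lambda(\omega^2\mathbf 1)}=n^{-2+o(1)}.$$
Let $K$ be smooth and supported in $[-1,1]$, with $K(0)=1$. For small $c$, the functions $\pm c\,\omega^{-b/2}K(\omega\|u-x\|^2)$ satisfy **A2**. With probability tending to one, both vanish at all $n$ independent curves. The two-point inequality used above then gives a risk of at least $c(\ln n)^{-b}$. $\blacksquare$

## Appendix C: Notes on previous studies

*Relation to Matsuoka and Torrent (2026).* Their smoothness condition bounds increments of $m$ by a power of the distance. On $L^2[0,1]$, this is informative only for exponents up to one. Assumption **A2** covers the higher orders, where a local linear fit might be expected to improve the rate.

Their results are upper bounds for one estimator, in a general semimetric space and under conditions on joint small ball probabilities. Theorem 1 concerns only their Wiener example, but it is two-sided and covers every estimator that uses the same distances. We do not impose their joint probability condition. The factor $1+1/a$ comes from clusters of rare curves, which a condition of that kind restricts.

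*Origin of the tools.* Bias reduction by combining bandwidths goes back at least to Schucany and Sommers (1977), and Okuno and Shimodaira (2020) apply it to distances. The functions $R_0$ and $\Gamma$ are a reproducing kernel and a Chebyshev–Markov function from classical rational approximation (see Walsh, 1935, for the general theory). The passage from $R_0$ to $R_\eta$ imitates the Kaiser window of signal processing. The inversion in Step 4 is the saddlepoint method of Daniels (1954). Small balls around typical Gaussian paths, which determine the scale $T$, are studied by Dereich and Lifshits (2005).
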